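# A Direct Proof of the Necessary Conditions for Optimal Control Problems with Mixed and Pure State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boccia, de Pinho and Vinter have established a nonsmooth maximum principle for problems with both mixed and pure state constraints. It applies to $W^{1,1}$ local minimizers relative to a measurable radius multifunction. Its main hypotheses are Lipschitz continuity of the data, a bounded slope condition on the mixed constraint, and conditions linking the slope to the Lipschitz constants and to the radius. The original proof rests on the theory of stratified necessary conditions for state constrained differential inclusions. We prove the full theorem without using any earlier necessary conditions of optimal control. Ekeland's principle is applied to a penalty function in which the state is decoupled from the dynamics. The costate inclusion and the Weierstrass condition are then read off from one finite dimensional minimization, and one passage to the limit completes the argument.

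**Key Words:** Optimal Control, Maximum Principle, Mixed Constraints, State Constraints, Ekeland's Principle.

**AMS Subject Classifications:** 49K15, 49K21

## 1 Introduction

Pathwise constraints enter the maximum principle in two ways. A regular mixed constraint on state and control contributes a term to the costate inclusion. A pure state constraint contributes a measure, and the costate may then jump.

For nonsmooth data, the theory covering both was built in stages. Clarke [7] derived 'stratified' necessary conditions for differential inclusions under a bounded slope hypothesis. Clarke and de Pinho [8] applied them to mixed constraints, and Bettiol, Boccia and Vinter [1] extended them to inclusions with pure state constraints. Boccia, de Pinho and Vinter [2, Thm. 2.2] combined these developments in the theorem that concerns us here.

The proof in [2] is the only one we know in this generality. It removes the integral cost, reduces to finite control sets by a limiting procedure, and rewrites the problem as a differential inclusion with additional states. It then invokes [1, Cor. 2.2] and translates the conclusions back by means of normal cone estimates from [8]. The construction of the multipliers is thus left to the stratified theory. Direct arguments are available when there is no mixed constraint. Ioffe [9], for example, gives one based on exact penalization, relaxation and subdifferential calculus in function spaces.

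Our purpose is to prove [2, Thm. 2.2] from first principles. We replace the state, where it occurs in the dynamics, the running cost and the mixed constraint, by a free measurable function. The requirement that this function agree with the state becomes one more constraint. Two observations then do most of the work.

1. If the residuals of the cost and of all the constraints, including the new one, are placed under a single Hilbert norm, optimality says at once that this norm never vanishes. Ekeland's principle then gives multipliers of unit length. Feasibility never has to be restored.
2. The costate therefore has a bound that is known in advance. So a quadratic penalty, also fixed in advance, keeps the approximate minimizer inside the region where the bounded slope condition holds. That condition in turn prevents the multipliers from vanishing in the limit.

The proof needs no differential inclusion, relaxation theorem, Filippov approximation or Gronwall estimate. Subdifferentials are taken only in finite dimensions.

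The individual devices have a history. Decoupling by a quadratic penalty is due to Clarke [6], and devices for keeping clear of the edge of the radius occur in [7]. Finite families of comparison controls, and the shift of the cost that produces the hybrid gradient, appear in [5] and [9]. Square root penalties combined with diffuse spike variations are used by Li and Yong [10]; see also [3]. Obtaining a measure multiplier by separation in a space of continuous functions goes back to Dubovitskii and Milyutin. Our contribution is to combine these devices so that the stratified theory is no longer required.

*Notation:* $\mathbb B$ and $\overline{\mathbb B}$ are the open and closed Euclidean unit balls, and $s^+=\max\{s,0\}$. We write $N^P$ and $N^L$ for the proximal and limiting normal cones and $\partial_L$ for the limiting subdifferential. We set $N^C=\mathrm{co}\,N^L$ and $\partial_C=\mathrm{co}\,\partial_L$. On $[a,b]\times\mathbb R^d$, 'measurable' refers to the product of the Lebesgue and Borel $\sigma$-algebras. We identify $NBV^+[a,b]$ with the finite nonnegative Borel measures on $[a,b]$.

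Besides basic measure theory and functional analysis, we use the following textbook facts [4, 5, 11].

**(T1)** *Ekeland's principle.* Let $T\ge0$ be continuous on a complete metric space $(X,d)$, and let $T(x_0)\le\delta^2$ with $\delta>0$. Then some $x^*$ with $d(x^*,x_0)\le\delta$ minimizes $T+\delta\, d(\cdot,x^*)$.

**(T2)** *Measurable selection.* A measurable subset of $[a,b]\times\mathbb R^d$ has a Lebesgue measurable projection on $[a,b]$, and admits a measurable selection over that projection.

**(T3)** *Calculus in $\mathbb R^d$.* Let $\varphi,\varphi'$ be locally Lipschitz and let $D$ be closed.

- At a local minimizer $x$ of $\varphi$ over $D$, we have $0\in\partial_L\varphi(x)+N^L_D(x)$.
- $\partial_L(\varphi+\varphi')\subset\partial_L\varphi+\partial_L\varphi'$ and $\partial_C(-\varphi)=-\partial_C\varphi$.
- $\partial_L\varphi$ is bounded by the Lipschitz constant, and $\partial_L\varphi$ and $N_D^L$ have closed graphs.
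- $\varphi(x')-\varphi(x)\in\partial_C\varphi(x'')\cdot(x'-x)$ for some $x''\in[x,x']$, and $\partial_C\varphi(x'')$ is the convex hull of the limits of gradients at points tending to $x''$.

## 2 Necessary Conditions for the General Problem

The problem is

$$
(P)\quad\left\{\begin{array}{l}
\text{Minimize } J(x,u):=\ell(x(a),x(b))+\int_a^b\Lambda(t,x(t),u(t))\,dt\\
\text{over } x\in W^{1,1}([a,b];\mathbb R^n)\text{ and measurable } u=(v,w)\text{ satisfying}\\
\quad\dot x(t)=f(t,x(t),u(t))\quad\text{a.e.},\\
\quad w(t)\in W(t),\quad (x(t),v(t))\in S(t,w(t))\quad\text{a.e.},\\
\quad h(t,x(t))\le0\quad\text{for all }t\in[a,b],\\
\quad (x(a),x(b))\in E.
\end{array}\right.
$$

Here $v\in\mathbb R^{m_v}$ and $w\in\mathbb R^{m_w}$, either of which may be absent, and $h$ is real valued. A pair $(x,u)$ that meets the constraints, and along which $\Lambda$ is integrable, is a *feasible process*. We use the norm $\|x\|_{W^{1,1}}=|x(a)|+\|\dot x\|_{L^1}$.

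**Definition 2.1** A *radius multifunction* is a multifunction $R:[a,b]\rightsquigarrow\mathbb R^{m_v+m_w}$ with nonempty open values and measurable graph. A feasible process $(\bar x,\bar u)$ is a *$W^{1,1}$ local minimizer w.r.t. $R$* if, for some $\epsilon>0$, no feasible process with $\|x-\bar x\|_{W^{1,1}}\le\epsilon$ and $u(t)\in R(t)$ a.e. has lower cost.

Write $\bar u=(\bar v,\bar w)$, $\bar e=(\bar x(a),\bar x(b))$ and

$$S^\epsilon(t,w):=\{(x,v)\in S(t,w):\ |x-\bar x(t)|<\epsilon,\ (v,w)\in R(t)\}.$$

The hypotheses are that, for some $\epsilon>0$:

**(H1):** $\ell$ is Lipschitz near $\bar e$, the set $E$ is closed, and $W$ and $S$ have measurable graphs.

**(H2):** $h$ is upper semicontinuous. For every $t$, the function $h(t,\cdot)$ is Lipschitz on $\bar x(t)+\epsilon\mathbb B$, with a constant $k_h$ independent of $t$.

**(H3):** For $\varphi=f$ and $\varphi=\Lambda$, the map $(t,w)\mapsto\varphi(t,x,v,w)$ is measurable for each $(x,v)$. There are measurable $k_x^\varphi,k_v^\varphi\ge0$ such that, for a.e. $t$ and all $w\in W(t)$,

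$$|\varphi(t,x,v,w)-\varphi(t,x',v',w)|\le k_x^\varphi(t,w)|x-x'|+k_v^\varphi(t,w)|v-v'|$$

for all $(x,v),(x',v')$ in a neighborhood of $S^\epsilon(t,w)$.

**(BS):** There is a measurable $k_S(\cdot)>0$ such that, for a.e. $t$ and all $w\in W(t)$, the set $S(t,w)$ is closed and

$$(x,v)\in S^\epsilon(t,w),\quad(\alpha,\beta)\in N^P_{S(t,w)}(x,v)\quad\Longrightarrow\quad|\alpha|\le k_S(t)|\beta|.$$

Define

$$
\begin{aligned}
H_{\lambda}(t,x,u,p)&:=p\cdot f(t,x,u)-\lambda\Lambda(t,x,u),\\
\Omega(t)&:=\{(v,w)\in R(t):\ w\in W(t),\ (\bar x(t),v)\in S(t,w)\},\\
\partial_x^>h(t,x)&:=\{\lim\nabla_xh(t_i,x_i):\ (t_i,x_i)\to(t,x),\ h(t_i,x_i)>0,\ \nabla_xh(t_i,x_i)\text{ exists}\}.
\end{aligned}
$$

**Theorem 2.2 (General Necessary Conditions [2])** *Let $(\bar x,\bar u)$ be a $W^{1,1}$ local minimizer for $(P)$ w.r.t. a radius multifunction $R$. Suppose that (H1)–(H3) and (BS) hold, that*

$$k_x^f(t,\bar w(t)),\quad k_x^\Lambda(t,\bar w(t)),\quad k_S(t)\,[k_v^f+k_v^\Lambda](t,\bar w(t))\quad\text{are integrable},\tag{2.1}$$

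*and that, for some $\eta>0$,*

$$\bar u(t)+\eta k_S(t)\mathbb B\subset R(t)\quad\text{a.e.}\tag{2.2}$$

*Then there are $p\in W^{1,1}$, $\mu\in NBV^+[a,b]$, $\lambda^0\ge0$ and a $\mu$-integrable $m:[a,b]\to\mathbb R^n$ such that, with*

$$q(a):=p(a),\qquad q(t):=p(t)+\int_{[a,t]}m(s)\,\mu(ds)\quad(a<t\le b),\tag{2.3}$$

*the following hold:*

*(a)* $\lambda^0+\|p\|_{L^\infty}+\|\mu\|_{T.V.}=1$;

*(b)* $(-\dot p(t),0)\in\partial_CH_{\lambda^0}(t,\cdot,\cdot,\bar w(t),q(t))(\bar x(t),\bar v(t))-N^C_{S(t,\bar w(t))}(\bar x(t),\bar v(t))$ *a.e.;*

*(c)* $m(t)\in\mathrm{co}\,\partial^>_xh(t,\bar x(t))$ *$\mu$-a.e., and* $\mathrm{supp}\,\mu\subset\{t:h(t,\bar x(t))=0\}$;

*(d)* $(q(a),-q(b))\in\lambda^0\partial_L\ell(\bar e)+N^L_E(\bar e)$;

*(e) for a.e. $t$ and all $u\in\Omega(t)$,* $\ H_{\lambda^0}(t,\bar x(t),u,q(t))\le H_{\lambda^0}(t,\bar x(t),\bar u(t),q(t))$.

The proof occupies Section 3.

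**Comments.**

(i): In [2] it is also assumed that $R(t)$ is convex and contains a fixed ball, and that $k_S$ is bounded away from zero. We use none of these conditions. The last is described in [2] as essential, but the rescaling in Step 1 needs only $k_S(t)>0$.

(ii): Measurability of $R$ is tacit in [2], and (e) requires it. To see this, take $f=0$, $\ell=0$, $h=-1$, $\Lambda=-(|u|-1)^+$ and no other constraints. Let $R(t)=\mathbb R$ on a Vitali set and $R(t)=(-1,1)$ elsewhere. Then $\bar u=0$ is minimizing, and (a)–(d) force $\lambda^0=1$. So (e) fails on the Vitali set, which is not null.

(iii): The proof gives (b) in the sharper form

$$\dot p(t)\in\mathrm{co}\big\{\alpha:\ (\alpha,0)\in\partial_L(-H_{\lambda^0})+N^L_{S(t,\bar w(t))}\big\}\quad\text{a.e.},\tag{2.4}$$

with the same arguments as in (b). When $f=v$ and $\Lambda=0$, this is the Euler–Lagrange inclusion for the multifunction with graph $S(t)$. A condition of the type that [2] takes from [1] is therefore obtained here as an outcome of the argument.

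## 3 Proof of Thm. 2.2

We take the same $\epsilon$ in Definition 2.1 and in the hypotheses, and discard the exceptional null sets of times. Put $F:=(f,\Lambda)$ and

$$\kappa(t,w):=1+[k_x^f+k_x^\Lambda](t,w)+k_S(t)[k_v^f+k_v^\Lambda](t,w),\qquad k(t):=\kappa(t,\bar w(t)).$$

By (2.1), $k$ is integrable. Let $\|\cdot\|_k$ denote the norm of $L^2(k\,dt)$.

The function $F$ is jointly measurable on the set where $w\in W(t)$ and $(x,v)\in S^\epsilon(t,w)$. Indeed, by (H3) it is there the pointwise limit of the measurable functions obtained by rounding $(x,v)$ to finer and finer grids.

### Step 1: Comparison controls and local coordinates

**Lemma 3.1** *There are measurable selections $u_j=(v_j,w_j)$ of $\Omega$ and numbers $r_j>0$, $c_j\ge1$, for $j=0,1,\dots$, with $u_0=\bar u$ and $c_0=1$, such that for a.e. $t$*

$$
\begin{gathered}
u_j(t)+r_jk_S(t)\mathbb B\subset R(t),\qquad \kappa(t,w_j(t))\le c_jk(t),\\
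|F(t,\bar x(t),u_j(t))-F(t,\bar x(t),\bar u(t))|\le c_jk(t),
\end{gathered}\tag{3.1}
$$

*and the points $F(t,\bar x(t),u_j(t))$ are dense in $F(t,\bar x(t),\Omega(t))$.*

*Proof.* The control $\bar u$ satisfies (3.1) with constants $(\eta,1)$. Let $D\subset\mathbb R^{n+1}$ be an open ball with rational center and radius. By (T2), there is a measurable selection $u^D$ of $\Omega$ with $F(t,\bar x(t),u^D(t))\in D$ whenever $F(t,\bar x(t),\Omega(t))$ meets $D$.

For an integer $i\ge1$, let $T_{D,i}$ be the set of times at which $u^D$ satisfies (3.1) with constants $(\eta/i,i)$. This set is measurable, since the inclusion in (3.1) fails on the projection of a measurable set. Because $R(t)$ is open, $\bigcup_iT_{D,i}$ has full measure. The control equal to $u^D$ on $T_{D,i}$ and to $\bar u$ elsewhere satisfies (3.1) with constants $(\eta/i,i)$. Enumerate these controls as $u_1,u_2,\dots$. $\square$

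Around each $u_j$ we use the coordinates $\zeta=(y,\nu)$ given by $x=\bar x(t)+y$ and $v=v_j(t)+k_S(t)\nu$. Writing $z=(j,\zeta)=(j,y,\nu)$, define

$$
\begin{aligned}
S_j(t)&:=\{\zeta:\ (\bar x(t)+y,\ v_j(t)+k_S(t)\nu)\in S(t,w_j(t))\},\\
(g,L)(t,z)&:=F(t,\bar x(t)+y,\ v_j(t)+k_S(t)\nu,\ w_j(t))-F(t,\bar x(t),\bar u(t)).
\end{aligned}
$$

Fix an integer $N\ge1$ until Step 5. Put $c:=\max_{j\le N}c_j$, choose $0<r<\min\{1,\epsilon,r_0,\dots,r_N\}$, and set

$$Z(t):=\{(j,\zeta):\ j\in\{0,\dots,N\},\ \zeta\in S_j(t),\ |\zeta|\le r\}\subset\mathbb R^{1+n+m_v}.$$

The multifunction $Z$ has compact values and measurable graph, and $(j,0)\in Z(t)$ for all $j\le N$.

The change of coordinates multiplies the second component of a normal vector by $k_S(t)$. Applying (BS) on a ball slightly larger than $r\overline{\mathbb B}$ and taking limits of proximal normals, we get

$$(j,\zeta)\in Z(t),\quad(\alpha,\beta)\in N^L_{S_j(t)}(\zeta)\quad\Longrightarrow\quad|\alpha|\le|\beta|.\tag{3.2}$$

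By (H3) and (3.1), $(g,L)(t,j,\cdot)$ is Lipschitz with constant $c_jk(t)$ on a neighborhood of $S_j(t)\cap r\overline{\mathbb B}$. Points with different indices $j$ are at least one unit apart. Hence, on $Z(t)$,

$$(g,L)(t,0)=0,\qquad|(g,L)(t,z)|\le2ck(t),\qquad|(g,L)(t,z)-(g,L)(t,z')|\le4ck(t)|z-z'|.\tag{3.3}$$

### Step 2: The penalized problem

Let $\mathcal A$ be the set of pairs $(\xi,z)$ in which $z(\cdot)=(j,y,\nu)(\cdot)$ is a measurable selection of $Z$ and $\xi\in W^{1,1}$ satisfies $\dot\xi(t)=g(t,z(t))$. The right side does not involve $\xi$, so $\xi(a)$ and $z$ can be chosen freely. The set $\mathcal A\times E$ is complete for the metric

$$d\big((\xi,z,e),(\xi',z',e')\big):=|\xi(a)-\xi'(a)|+\int_a^bk|z-z'|\,dt+|e-e'|,$$

and (3.3) gives $\|\xi-\xi'\|_{W^{1,1}}\le4c\,d$.

Take $\delta\in(0,1)$ so small that $8c\delta<\epsilon$ and $\ell$ is Lipschitz on $\bar e+3\delta\mathbb B$. Let $X$ be the closed ball in $\mathcal A\times E$ with center $(0,0,\bar e)$ and radius $2\delta$. On $X$ define

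$$M(\xi):=\max_{t\in[a,b]}h^+(t,\bar x(t)+\xi(t))$$

and the residual

$$\mathcal R(\xi,z,e):=\Big(\big[\ell(e)-\ell(\bar e)+\textstyle\int_a^bL(t,z)\,dt+\delta^2\big]^+,\ \ M(\xi),\ \ \bar e+(\xi(a),\xi(b))-e,\ \ y-\xi\Big).$$

Let $\Phi$ be the norm of $\mathcal R$ in the Hilbert space $\mathbb R\times\mathbb R\times\mathbb R^{2n}\times L^2(k\,dt)$. It is continuous on $X$ and equals $\delta^2$ at the center.

Moreover, *$\Phi>0$ on $X$.* For if $\mathcal R=0$, then $y=\xi$ a.e., and

$$x(t)=\bar x(t)+\xi(t),\qquad u(t)=\big(v_{j(t)}(t)+k_S(t)\nu(t),\ w_{j(t)}(t)\big)$$

is a feasible process. It satisfies $u(t)\in R(t)$ a.e., $\|x-\bar x\|_{W^{1,1}}<\epsilon$ and $J(x,u)\le J(\bar x,\bar u)-\delta^2$, contrary to optimality.

Fix the following constants, which do not depend on $\delta$:

$$Q:=2+k_h+\|k\|_{L^1}^{1/2},\qquad K:=3Qc/r^2.$$

By (T1), there is a point $(\xi^*,z^*,e^*)$, within distance $\delta$ of the center, that minimizes

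$$\Phi+K\int_a^bk|\zeta|^2dt+\delta\,d\big(\cdot,(\xi^*,z^*,e^*)\big)\tag{3.4}$$

over $X$. In particular,

$$\|\xi^*\|_{L^\infty}\le4c\delta,\qquad\int_a^bk|z^*|\,dt\le\delta,\qquad|e^*-\bar e|\le\delta.\tag{3.5}$$

Let $\Phi^*>0$ be the value of $\Phi$ at this point, and define

$$(\lambda,\theta,\pi,\psi):=\mathcal R(\xi^*,z^*,e^*)/\Phi^*,\qquad\pi=(\pi_a,\pi_b).$$

Then $\lambda,\theta\ge0$, $\psi=(y^*-\xi^*)/\Phi^*$, and

$$\lambda^2+\theta^2+|\pi|^2+\|\psi\|_k^2=1.\tag{3.6}$$

First vary $e$ alone. Then $\Phi$ is a $C^1$ function of $(\ell(e),e)$, with gradient $(\lambda,-\pi)$ at $(\ell(e^*),e^*)$. Since $\ell$ is Lipschitz, $e^*$ is a local minimizer over $E$ of $\lambda\ell(e)-\pi\cdot e+2\delta|e-e^*|$. By (T3),

$$\pi\in\lambda\partial_L\ell(e^*)+N^L_E(e^*)+2\delta\overline{\mathbb B}.\tag{3.7}$$

### Step 3: Reduction to a pointwise minimum

For $0<\tau\le\epsilon$, let $\Gamma_\tau$ be the closure of

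$$\{(t,\nabla_xh(t,x)):\ |x-\bar x(t)|<\tau,\ h(t,x)>0,\ \nabla_xh(t,x)\text{ exists}\}.$$

These are nested compact subsets of $[a,b]\times k_h\overline{\mathbb B}$, and

$$\bigcap_{\tau>0}\Gamma_\tau=\{(t,\gamma):\ \gamma\in\partial_x^>h(t,\bar x(t))\}.\tag{3.8}$$

Put $\Gamma:=\Gamma_{5c\delta}$. For $(\xi,z)\in\mathcal A$, write $\Delta:=\xi-\xi^*$ and

$$
\begin{aligned}
G(t,z)&:=\lambda L(t,z)+k(t)\Big(\frac{|y-\xi^*(t)|^2}{2\Phi^*}+K|\zeta|^2+\delta|z-z^*(t)|\Big),\\
I(\xi,z)&:=\int_a^b\big[G(t,z)-G(t,z^*)-k\psi\cdot\Delta\big]dt+\pi\cdot(\Delta(a),\Delta(b))+\delta|\Delta(a)|.
\end{aligned}
$$

**Lemma 3.2** *There is a nonnegative measure $\sigma$ on $\Gamma$, of total mass $\theta$, such that*

$$I(\xi,z)+\int_\Gamma\gamma\cdot\Delta(t)\,\sigma(dt,d\gamma)\ge0\qquad\text{for all }(\xi,z)\in\mathcal A.\tag{3.9}$$

*Proof. Mixtures.* Given an integrable vector function $\phi$, a weight $s\in(0,1)$ and a tolerance $\tau>0$, there is a measurable set $A$ with

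$$\max_t\Big|\int_a^t(1_A-s)\phi\Big|\le\tau.$$

Indeed, divide $[a,b]$ into $i$ equal intervals and let $A$ consist of the initial fraction $s$ of each. As $i\to\infty$, the maximum tends to zero for step functions $\phi$, and hence by density for all $\phi\in L^1$.

Let $V(t,z)$ be the vector with entries $g$, $L$, $k|y-\xi^*|^2$, $k|\zeta|^2$ and $k|z-z^*|$. Given $(\xi^0,z^0)$ and $(\xi^1,z^1)$ in $\mathcal A$, choose $A$ for $\phi=V(\cdot,z^1)-V(\cdot,z^0)$. Define their *mixture* $(\xi^s,z^s)\in\mathcal A$ by

$$z^s=z^1\text{ on }A,\qquad z^s=z^0\text{ off }A,\qquad\xi^s(a)=(1-s)\xi^0(a)+s\xi^1(a).$$

Then $\int_a^bV(t,z^s)\,dt$ and, uniformly in $t$, $\xi^s(t)$ lie within $\tau$ of the corresponding convex combinations.

*First variation.* Mix $(\xi^0,z^0)=(\xi^*,z^*)$ with a given $(\xi^1,z^1)=(\xi,z)$, taking $\tau=s^2$. As $s\downarrow0$, we have $\xi^s=\xi^*+s\Delta+O(s^2)$ uniformly and $\int k|z^s-z^*|\,dt=O(s)$. Thus $(\xi^s,z^s,e^*)\in X$ for small $s$. Expanding the square gives

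$$\|y^s-\xi^s\|_k^2=\|y^s-\xi^*\|_k^2-2s\Phi^*\int_a^bk\psi\cdot\Delta\,dt+O(s^2).$$

If $\theta=0$, then $M(\xi^s)^2=O(s^2)$. If $\theta>0$, let $t_s$ attain the maximum defining $M(\xi^s)$. Consider the segment from $(\bar x+\xi^*)(t_s)$ to $(\bar x+\xi^s)(t_s)$. It has length $O(s)$, while $M(\xi^s)\to M(\xi^*)>0$. So, for small $s$, the segment lies in $\bar x(t_s)+5c\delta\mathbb B$ and $h(t_s,\cdot)$ is positive near it. The last item of (T3) shows that $\Gamma\neq\emptyset$ and

$$M(\xi^s)\le M(\xi^*)+s\max_{(t,\gamma)\in\Gamma}\gamma\cdot\Delta(t)+O(s^2).$$

Insert $(\xi^s,z^s,e^*)$ in (3.4), and use these estimates together with $\Phi-\Phi^*\le(\Phi^2-\Phi^{*2})/(2\Phi^*)$. Dividing by $s$ and letting $s\downarrow0$, we obtain

$$I(\xi,z)+\theta\max_{(t,\gamma)\in\Gamma}\gamma\cdot\Delta(t)\ge0.\tag{3.10}$$

If $\theta=0$, the second term is absent and we take $\sigma=0$.

*Separation.* Suppose $\theta>0$. Let $\mathcal C$ be the set of $\varphi\in C(\Gamma)$ for which there exists $(\xi,z)\in\mathcal A$ with

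$$\varphi(t,\gamma)>I(\xi,z)+\theta\,\gamma\cdot\Delta(t)\quad\text{on }\Gamma.$$

This set is open. It contains every strictly positive function, as we see by taking $(\xi^*,z^*)$. By (3.10), it does not contain $0$. It is also convex, because at a mixture the right side exceeds the corresponding convex combination by at most $O(\tau)$, and $\tau$ is arbitrary.

Hence some nonzero continuous linear functional is nonnegative on $\mathcal C$. It is a positive functional, so after scaling it is a probability measure on $\Gamma$. Multiplying this measure by $\theta$ gives (3.9). $\square$

Define

$$p(t):=-\pi_b-\int_\Gamma\gamma\,d\sigma+\int_t^bk\psi\,ds,\qquad q(t):=p(t)+\int_{[a,t]\times\mathbb R^n}\gamma\,d\sigma.$$

Then $\dot p=-k\psi$ and $q(b)=-\pi_b$. By (3.6), $|(q(t),\lambda)|\le Q$ and $|p(t)|\le Q$. Writing $\Delta(t)=\Delta(a)+\int_a^t\dot\Delta$ and using Fubini's theorem, we turn (3.9) into

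$$(\pi_a-p(a))\cdot\Delta(a)+\delta|\Delta(a)|+\int_a^b\big[(G-q\cdot g)(t,z)-(G-q\cdot g)(t,z^*)\big]dt\ge0.$$

Taking $z=z^*$ and $\Delta(a)$ arbitrary, we find

$$|\pi-(p(a),-q(b))|\le\delta.\tag{3.11}$$

Now take $\Delta(a)=0$, and put $\mathcal H(t,z):=q(t)\cdot g(t,z)-\lambda L(t,z)$. It follows that, for a.e. $t$,

$$z^*(t)\ \text{ minimizes }\ -\frac{\mathcal H(t,z)}{k(t)}+\frac{|y-\xi^*(t)|^2}{2\Phi^*}+K|\zeta|^2+\delta|z-z^*(t)|\ \text{ over }Z(t).\tag{3.12}$$

Otherwise (T2) would provide a selection that does strictly better on a set of positive measure and equals $z^*$ elsewhere.

### Step 4: Consequences of the bounded slope condition

We have no lower bound on $\Phi^*$, so we test (3.12) at points with $y=\xi^*(t)$. These are supplied by a local form of the familiar passage from bounded slope to Lipschitz behavior (cf. [7, Thm. 3.5.2]).

**Lemma 3.3** *If $j\le N$ and $|y|\le r/3$, there is $\nu$ with $(j,y,\nu)\in Z(t)$ and $|(y,\nu)|\le3|y|$.*

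*Proof.* Let $(y',\nu)$ minimize $2|y'-y|+|\nu|$ over the closed set $S_j(t)$. Comparison with $0\in S_j(t)$ gives $|(y',\nu)|\le3|y|\le r$. If $y'\ne y$, then (T3) yields a limiting normal $(\alpha,\beta)$ at $(y',\nu)$ with $|\alpha|=2$ and $|\beta|\le1$. This contradicts (3.2). $\square$

Below, $C$ denotes constants that may depend on $N$, but not on $\delta$ or $t$. Assume $4c\delta\le r/3$, and test (3.12) at the point given by Lemma 3.3 for $y=\xi^*(t)$. The term containing $\Phi^*$ vanishes there, and is nonnegative at $z^*(t)$. So (3.3) and (3.5) give

$$\frac{\mathcal H(t,j,0)}{k(t)}+K|\zeta^*(t)|^2\le\frac{\mathcal H(t,z^*(t))}{k(t)}+C\delta,\qquad j=0,\dots,N.\tag{3.13}$$

For $j=0$ this implies $K|\zeta^*(t)|^2\le2Qc+C\delta$. Since $Kr^2=3Qc$, we conclude that, for small $\delta$,

$$|\zeta^*(t)|<r\quad\text{a.e.}$$

The constraint $|\zeta|\le r$ in (3.12) is therefore inactive. Freezing $j=j^*(t)$ and applying (T3), we find, for a.e. $t$, vectors

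$$\chi(t)\in\partial_L\big(-\mathcal H(t,j^*(t),\cdot)\big)(\zeta^*(t)),\qquad\omega(t)\in N^L_{S_{j^*(t)}(t)}(\zeta^*(t))$$

with $|(\dot p,0)-\chi-\omega|\le k(2K|\zeta^*|+\delta)$. They need not depend measurably on $t$. Since $c_0=1$, and $|z^*|\ge1$ whenever $j^*\ne0$,

$$|\chi|\le c_{j^*}k\,|(q,\lambda)|\le k\big(|(q,\lambda)|+cQ|z^*|\big).$$

We collect the errors in the function $\rho(t):=C(|z^*(t)|+\delta)$, with $C\ge1$ sufficiently large. The last two estimates, together with (3.13) and (3.3), give a.e.

$$\mathcal H(t,j,0)\le k\rho\quad(j\le N),\qquad|(\dot p,0)-\chi-\omega|\le k\rho,\qquad|\chi|\le k\big(|(q,\lambda)|+\rho\big).\tag{3.14}$$

By (3.5), $\|z^*\|_k^2\le(N+1)\delta$. Hence $\|\rho\|_k\to0$ as $\delta\downarrow0$, with $N$ fixed.

The second component of $(\dot p,0)$ is zero, so the second component of $\omega$ has norm at most $|\chi|+k\rho$. By (3.2), so does the first. Consequently

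$$|\omega|\le2k\big(|(q,\lambda)|+2\rho\big),\qquad k|\psi|=|\dot p|\le2k\big(|(q,\lambda)|+2\rho\big).\tag{3.15}$$

By (3.6), $1\le\lambda+\theta+|\pi|+\|\psi\|_k$. Estimate $\pi$ by (3.11) and $\psi$ by (3.15), and use $|q(t)|\le\|p\|_{L^\infty}+k_h\theta$. This gives

$$1\le C_0\big(\lambda+\|p\|_{L^\infty}+\theta+\delta+\|\rho\|_k\big),\tag{3.16}$$

where $C_0$ depends only on $k_h$ and $\|k\|_{L^1}$, and in particular not on $N$.

### Step 5: Passage to the limit

For each $N$, choose $\delta$ small enough for the preceding steps, and such that $c\delta\le2^{-N}$ and $\|\rho\|_k\le2^{-N}$. Label the resulting objects with $N$. Since $\sum_N\|\rho_N\|_k^2<\infty$, we have $\rho_N\to0$ a.e. Thus, for a.e. $t$, $j_N^*(t)=0$ for large $N$ and $\zeta_N^*(t)\to0$.

Along a subsequence:

- $\lambda_N\to\lambda^0$, and $p_N(b)$ converges;
- $\psi_N\to\psi$ weakly in $L^2(k\,dt)$;
- $\sigma_N\to\sigma$ weakly$^*$ as measures on the compact set $[a,b]\times k_h\overline{\mathbb B}$.

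The $p_N$ are equicontinuous, because $\|\psi_N\|_k\le1$. They therefore converge uniformly to an arc $p\in W^{1,1}$ with $\dot p=-k\psi$.

Disintegrate $\sigma(dt,d\gamma)=\sigma_t(d\gamma)\,\mu(dt)$, where $\mu$ is the marginal of $\sigma$ on $[a,b]$. Set $m(t):=\int\gamma\,\sigma_t(d\gamma)$ and define $q$ by (2.3). Then $\theta_N\to\|\mu\|_{T.V.}$. Also $q_N(t)\to q(t)$ at $t=b$ and at every $t\in(a,b)$ that is not an atom of $\mu$, hence a.e.

*Condition (c).* The measure $\sigma$ is carried by every $\Gamma_\tau$, and so by the compact set (3.8). For $\mu$-a.e. $t$, then, $m(t)$ is the barycenter of a probability measure on the compact set $\partial^>_xh(t,\bar x(t))$, and lies in its convex hull. The support of $\mu$ lies in the projection of (3.8). There $h(t,\bar x(t))\ge0$ by upper semicontinuity, and equality holds by feasibility.

*Condition (d).* Pass to the limit in (3.7) and (3.11), using $e_N^*\to\bar e$ and the boundedness and closed graph properties in (T3).

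*Condition (e).* In the limit, the first inequality of (3.14) gives

$$H_{\lambda^0}(t,\bar x(t),u_j(t),q(t))\le H_{\lambda^0}(t,\bar x(t),\bar u(t),q(t))\quad\text{for all }j,\ \text{a.e.}$$

The density assertion of Lemma 3.1 extends this to all $u\in\Omega(t)$.

*Condition (b).* For a.e. $t$, the sequences $\dot p_N(t)$, $\chi_N(t)$ and $\omega_N(t)$ are bounded, by (3.14) and (3.15). Let $\Sigma(t)$ be the compact set of cluster points of $\dot p_N(t)$. The distance from $\dot p_N(t)$ to the compact convex set $\mathrm{co}\,\Sigma(t)$ tends to zero. By Mazur's lemma, suitable convex combinations of the tails of $(\psi_N)$ converge a.e. to $\psi$. Hence $\dot p(t)\in\mathrm{co}\,\Sigma(t)$ a.e.

Let $\mathcal H$ now be formed with the limits $(q,\lambda^0)$. For a.e. $t$, the Lipschitz constant of $(\mathcal H_N-\mathcal H)(t,0,\cdot)$ on a fixed neighborhood of $\zeta=0$ tends to zero. By (3.14) and (T3), every $\alpha\in\Sigma(t)$ therefore satisfies

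$$(\alpha,0)\in\partial_L\big(-\mathcal H(t,0,\cdot)\big)(0)+N^L_{S_0(t)}(0).$$

Returning to the coordinates $(x,v)$ divides second components by $k_S(t)$, and so leaves $(\alpha,0)$ unchanged. This proves (2.4). Taking convex hulls and using $\partial_C(-H_{\lambda^0})=-\partial_CH_{\lambda^0}$ gives (b).

*Condition (a).* By (3.16), $\lambda^0+\|p\|_{L^\infty}+\|\mu\|_{T.V.}\ge1/C_0>0$. Conditions (b)–(e) are preserved when $(p,\mu,\lambda^0)$ is multiplied by a positive number, so we may normalize to obtain (a). $\square$
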